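# Sharp Limits on Deconfounded Thompson Sampling for Every Context Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study experiments that select one of $k$ arms for deployment while an exogenous sequence of contexts shifts the arms' rewards. Qin and Russo bounded the post-experiment regret of deconfounded Thompson sampling (DTS) under Gaussian priors, and conjectured that an analogue holds more generally. We determine its worst-case post-experiment regret over all priors, up to universal constants. The result holds for every context sequence, every delay, and every symmetric convex parameter set with bounded mean rewards. The answer comes from a deterministic recursion that depends on the order of the contexts. No policy improves on it by more than a factor of order $\sqrt{\log\log k}$, and we construct a context sequence on which that factor is gained. Under day-of-week effects DTS is rate optimal, and the optimal rate contains an iterated logarithm of $k$ whose depth is set by the number of days.

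## 1 Introduction

An adaptive experiment gains on a randomized trial through a feedback loop. Evidence for an arm wins it more traffic, and more traffic produces more evidence. With $k$ arms and $T$ stationary observations, this loop lowers the worst-case regret of the final choice from order $\sqrt{k\log k/T}$ to order $\sqrt{k/T}$.

Exogenous variation can interrupt the loop. Suppose a news site tests $k$ layouts from Monday to Sunday and wants the one with the best weekly average. Half of the inferior layouts fail only on Mondays, and half fail only on Sundays. On Monday the best layout looks like $k/2$ others, so it cannot be singled out for extra traffic. On Sunday those rivals fall away, but it is too late to collect more Monday data. A second week would provide that chance.

Qin and Russo (2022) introduced a model of such experiments and proposed deconfounded Thompson sampling (DTS). For Gaussian priors they proved that its post-experiment regret satisfies

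$$
\mathbb E[\Delta_{\rm post}]\le\sqrt{\frac{2\,\iota\,k\log k}{{\rm Precision}(x_{1:T})}}. \tag{1}
$$

Here Precision measures how well one arm could be evaluated if it received all the traffic, and $\iota$ involves a signal-to-noise ratio and logarithmic terms. The bound ignores the order of the contexts and comes with no matching lower bound. Its authors conjecture that an analogue holds beyond the Gaussian case. We ask how far (1) can be improved when the prior is arbitrary, either by a better analysis or by a better algorithm.

### 1.1 An overview of the paper

#### 1.1.1 A measure of difficulty that depends on context order

Section 3 writes the feedback loop as a recursion. An arm that has gathered evidence $u$ receives a share $e^u/k$ of the traffic. Its evidence is measured against the most similar alternative that is $\epsilon$ worse in the population. The *critical gap* $\epsilon_*$ is the smallest $\epsilon$ for which the evidence reaches $\log k$ before the experiment ends.

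#### 1.1.2 Theoretical results

Theorem 1 shows that the worst-case regret of DTS is within universal constants of $\epsilon_*$ in every experiment. This proves a version of the conjecture for post-experiment regret, and it shows exactly how far the worst-case analysis of DTS can go.

Theorem 2 shows how far any other algorithm can go. The largest possible ratio between the worst-case regret of DTS and that of an optimal policy has order $\sqrt{\log\log k}$.

#### 1.1.3 An illustration

With seven day-of-week effects and immediate feedback, Section 5 gives the following optimal rates. DTS attains each of them. Precision has order $T$ in every row, so (1) does not distinguish the rows.

| Length of the experiment | Optimal worst-case regret |
|---|---|
| 7 to 12 days | $\sqrt{k\log k/T}$ |
| 13 to 18 days | $\sqrt{k\log\log k/T}$ |
| 19 to 24 days | $\sqrt{k\log\log\log k/T}$ |

### 1.2 Connections to the literature

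**Selection under nonstationarity.** Abbasi-Yadkori et al. (2018) determine the error exponent, up to constants, for selecting the best arm under adversarial rewards. Maynard-Zhang et al. (2026) do so for linear bandits with a general arm set. Their hard instances hide the best arm until a second phase, an idea that our construction extends to many phases. Their lower bounds compare pairs of instances and do not detect a factor $\log k$ at constant error probability. Zierahn et al. (2026) study shifts that are common to all arms, at fixed confidence.

**The value of adaptivity.** In stationary problems, Even-Dar et al. (2006) removed the factor $\log k$ from the cost of selecting a good arm. Audibert and Bubeck (2009) removed it from cumulative regret, and Bubeck and Liu (2013) did the same for the Bayesian regret of Thompson sampling. Agarwal et al. (2017) showed that iterated logarithms govern selection when the number of adaptive rounds is limited; see also Jin et al. (2019). In Section 5 they arise from context order alone, although the policy may adapt after every observation.

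**Near-optimality of Thompson sampling.** Sellke and Valiant (2026) show that, with independent arms, Thompson sampling is 2-competitive for the number of mistakes. Russo (2020) shows that top-two variants improve its asymptotic performance as a selection procedure. We know of no earlier characterization of its worst-case post-experiment regret for a general context sequence.

**Proof techniques.** The upper bound builds on the inverse propensity argument of Qin and Russo. It also uses the duality between linear estimators and hardest alternatives (Donoho, 1994) and the truncation function of Catoni (2012). The lower bound applies a standard truncated change of measure repeatedly over time.

## 2 Formal problem formulation

**Mathematical notation.** We write $[k]=\{1,\dots,k\}$ and $z_+=\max\{z,0\}$. Logarithms are natural, and $\log^{(\rho)}$ is the $\rho$-fold iterated logarithm. The letters $c$ and $C$ denote positive universal constants that may change between appearances.

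**The model.** An *experiment* consists of a number of arms $k\ge2$, a delay $L\ge1$, contexts $x_1,\dots,x_T\in\mathbb R^d$, a population context $x_{\rm pop}\ne0$, and a nonempty compact convex set $\Theta=-\Theta\subset\mathbb R^d$ with

$$
|\langle v,x_t\rangle|\le1\qquad\text{for all }v\in\Theta,\ t\in[T].
$$

The parameter $\theta=(\theta^{(1)},\dots,\theta^{(k)})$ is drawn from a known prior $\mu$ on $\Theta^k$. The prior is arbitrary, and arms may be dependent. Playing arm $I_t$ in period $t$ produces the reward

$$
R_t=\langle\theta^{(I_t)},x_t\rangle+W_t,
$$

where the $W_t$ are independent $N(0,1)$ noise terms. A policy chooses $I_t$ from $R_1,\dots,R_{t-L}$ and a random seed. It may know the whole context sequence in advance. Once all rewards have arrived, it deploys an arm $I_{\rm post}$.

Write $r(v)=\langle v,x_{\rm pop}\rangle$ and $r_i=r(\theta^{(i)})$. Let $I^*$ be the first maximizer of $r_i$. Post-experiment regret is $\Delta_{\rm post}=r_{I^*}-r_{I_{\rm post}}$.

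**Deconfounded Thompson sampling.** Let $\mathcal F_t$ be generated by the arms and rewards of periods $1,\dots,t$, and let it be trivial for $t\le0$. Put $q_{t,i}=\mathbb P(I^*=i\mid\mathcal F_t)$. In period $t$, DTS plays arm $i$ with probability $p_{t,i}=q_{t-L,i}$. It deploys a maximizer of $\mathbb E[r_i\mid\mathcal F_T]$.

**Two benchmarks.** For a fixed experiment, define

$$
\mathcal R_{\rm DTS}=\sup_\mu\mathbb E^{\rm DTS}_\mu[\Delta_{\rm post}],\qquad
\mathcal R_{\rm opt}=\sup_\mu\inf_\pi\mathbb E^\pi_\mu[\Delta_{\rm post}].
$$

Clearly $\mathcal R_{\rm opt}\le\mathcal R_{\rm DTS}$. A lower bound on $\mathcal R_{\rm opt}$ is also a lower bound on frequentist minimax regret.

## 3 The critical gap

Fix $\epsilon>0$. Set $u_t=0$ for $t\le0$, and for $t=1,\dots,T$ define

$$
\nu_t=\min\Big\{1,\frac{e^{u_{t-L}}}{k}\Big\},\qquad
u_t=\min_{v\in\Theta:\ r(v)\ge\epsilon}\ \sum_{\ell\le t}\nu_\ell\langle v,x_\ell\rangle^2, \tag{2}
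$$

with $\min\emptyset=\infty$. Each step is a convex program. By induction, $u_t$ is nondecreasing in both $t$ and $\epsilon$.

**Definition 1.** The *critical gap* of the experiment is $\epsilon_*=\inf\{\epsilon>0:u_T\ge\log k\}$.

One can read $\nu_t$ as the traffic given to the best arm, and $u_t$ as the evidence separating it from every arm that is $\epsilon$ worse. Replacing $\nu_t$ by its lower bound $1/k$ gives back the expression in (1), without $\iota$.

**Lemma 1 (Comparison with attainable precision).** *Let $\Sigma$ be positive definite, and let*

$$
P=\Big(x_{\rm pop}^\top\big(\Sigma^{-1}+\textstyle\sum_{t\le T}x_tx_t^\top\big)^{-1}x_{\rm pop}\Big)^{-1}
$$

*be the precision in (1) for arms with prior covariance $\Sigma$. If $v^\top\Sigma^{-1}v\le k\log k$ on $\Theta$, then $\epsilon_*\le\sqrt{2k\log k/P}$.*

*Proof.* If $r(v)\ge\epsilon$, Cauchy–Schwarz gives $v^\top\Sigma^{-1}v+\sum_t\langle v,x_t\rangle^2\ge\epsilon^2P$. Since $\nu_t\ge1/k$, it follows that $u_T\ge\epsilon^2P/k-\log k$. ∎

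## 4 Main results

### 4.1 Warmup: vanilla bandit environments

The following fact describes how quickly evidence grows when nothing interrupts the loop.

**Fact 1.** *Let $0<\epsilon\le1$ and $B\le\log k$. Suppose a nonnegative, nondecreasing sequence satisfies $z_{t+1}\ge z_t+\epsilon^2e^{z_t}/k$ whenever $z_t<B$. Then fewer than $4k/\epsilon^2$ of its terms are below $B$.*

*Proof.* For an integer $0\le h<B$, at most $\lceil ke^{-h}/\epsilon^2\rceil\le2ke^{-h}/\epsilon^2$ of those terms lie in $[h,h+1)$. Sum over $h$. ∎

Take $d=L=1$, $x_t=x_{\rm pop}=1$, $\Theta=[-1,1]$ and $T\ge4k$. For $\epsilon\le1$, recursion (2) reads $u_t=u_{t-1}+\epsilon^2e^{u_{t-1}}/k$ until it reaches $\log k$. Fact 1 gives $\epsilon_*\le2\sqrt{k/T}$. If instead $\epsilon^2=k/(4T)$, induction gives $u_t\le t/(2T)<\log k$. Hence $\epsilon_*$ has the familiar order $\sqrt{k/T}$.

### 4.2 General results

**Theorem 1 (Worst-case regret of DTS).** *In every experiment,*

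$$
c\,\epsilon_*\le\mathcal R_{\rm DTS}\le C\,\epsilon_*.
$$

**Theorem 2 (The largest possible improvement).**

*(a) In every experiment,*

$$
\mathcal R_{\rm opt}\ge\frac{c\,\epsilon_*}{\sqrt{\log\log(8k)}}.
$$

*(b) For every $k\ge8$ there is an experiment with $L=1$, $d\le C\log\log(8k)$ and $\Theta=[-1,1]^d$ in which*

$$
\mathcal R_{\rm DTS}\ge c\sqrt{\log\log(8k)}\;\mathcal R_{\rm opt}>0.
$$

### 4.3 Discussion of the main results

**Adaptation to context order.** DTS does not compute $\epsilon_*$ or look at future contexts. Even so, on every sequence its worst-case regret is within $O(\sqrt{\log\log k})$ of that of a policy designed for the sequence.

**No further cost of dimension or delay.** The constants do not depend on $d$, $T$, $L$ or $\Theta$. For instance, one may take $x_t=e_t\in\mathbb R^T$ and use $\Theta$ to limit the drift or the total variation of each arm's reward path.

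**Scope.** The priors in our lower bounds are finitely supported. We make no claim about the best rate over Gaussian priors alone. Section 7.2 extends the upper bound to unbounded priors.

### 4.4 Analysis

**DTS keeps up with any forecast of the optimal arm.** Proposition 2 of Qin and Russo compares the propensity of the optimal arm with $1/k$. We need a comparison with a data-dependent forecast, holding at all later times.

**Proposition 1.** *Let $0\le s\le T$ and $\delta>0$, and let $g$ be an $\mathcal F_s$-measurable probability vector on $[k]$. Then*

$$
\mathbb P\big(q_{t,I^*}<\delta\,g_{I^*}\text{ for some }t\in\{s,\dots,T\}\big)\le\delta.
$$

*Proof.* Let $\tau_i$ be the first $t\ge s$ with $q_{t,i}<\delta g_i$. Then

$$
\mathbb P(I^*=i,\ \tau_i=t)=\mathbb E[q_{t,i}\mathbf 1(\tau_i=t)]\le\delta\,\mathbb E[g_i\mathbf 1(\tau_i=t)].
$$

Sum over $t$ and $i$. ∎

Appendix A applies this to exponential weights built from reward estimates. Each time $u_t$ doubles, one of two things happens. Either the weights already identify a good arm, or they put enough mass on $I^*$ to sustain the traffic prescribed by (2). The second case cannot persist until $u_t=\log k$. This yields the upper bound in Theorem 1.

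**A mixture of decoys holds back the optimal arm.** The hardest alternative in (2) changes over time. Our lower bound therefore includes many copies of one alternative for each level of evidence.

**Definition 2.** A *ladder* with $n$ rungs and gap $\epsilon$ consists of

- times $0\le s_1\le\dots\le s_n=T$;
- levels with $\tfrac12\le b_1\le1$, $\ b_{j+1}\ge2b_j$ and $b_n\le\log k$;
- vectors $v_1,\dots,v_n\in\Theta$ with $r(v_j)\ge\epsilon$,

such that, with $b(t)=\min\{b_j:s_j\ge t\}$,

$$
\frac1k\sum_{\ell\le s_j}e^{b(\ell-L)/2}\langle v_j,x_\ell\rangle^2\le2b_j\qquad\text{for every }j. \tag{3}
$$

**Proposition 2.** *If an experiment has a ladder with $n$ rungs and gap $\epsilon$, then $\mathcal R_{\rm DTS}\ge c\,\epsilon$ and $\mathcal R_{\rm opt}\ge c\,\epsilon/\sqrt n$.*

The proof is in Appendix B.

**Completing the lower bounds.** Define the dyadic levels

$$
n=1+\lceil\log_2\log k\rceil,\qquad b_j=2^{j-n}\log k\quad(j\in[n]), \tag{4}
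$$

so that $\frac12<b_1\le1$. Fix $0<\epsilon<\epsilon_*$, so that $u_T<\log k$. Let $s_j$ be the last $t\le T$ with $u_t\le b_j$. Let $v_j$ attain the minimum defining $u_{s_j}$, taking any feasible vector if $s_j=0$.

Then $b(t)$ is the smallest level that is at least $u_t$, so $b(t)\le\max\{1,2u_t\}$. Therefore $e^{b(\ell-L)/2}/k\le\sqrt e\,\nu_\ell$, and (3) holds. Proposition 2, with $\epsilon\uparrow\epsilon_*$, proves the lower bound in Theorem 1 and Theorem 2(a). Section 6 proves Theorem 2(b).

## 5 Illustration: day-of-week effects

We extend the week-long example of Qin and Russo to any number of days. There are $d\ge2$ types of day, with contexts $e_1,\dots,e_d$ that recur cyclically. The experiment lasts $D\ge d$ days of $m$ periods each. Let $L=1$, $x_{\rm pop}=(1/d,\dots,1/d)$ and $\Theta=[-1,1]^d$.

**Corollary 1.** *Let $\rho=\lfloor(D-1)/(d-1)\rfloor$. If $\log^{(\rho)}k\ge5$ and $m\ge k\log^{(\rho)}k$, then*

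$$
\frac c{D^2}\sqrt{\frac{k\log^{(\rho)}k}{m}}\le\mathcal R_{\rm opt}\le\mathcal R_{\rm DTS}\le C\sqrt{\frac{k\log^{(\rho)}k}{m}}.
$$

*Proof.* Put $B_1=\log^{(\rho)}k$ and $B_{j+1}=e^{B_j}$, so that $B_\rho=\log k$. Let $\epsilon^2=kB_1/m\le1$. Cut the experiment into consecutive *phases* of $d-1$ days. There are $\rho+1$ phases, the last possibly shorter.

*Upper bound.* For a type $a\in[d]$, let $S_a(t)=\epsilon^2\sum_{\ell\le t:\,x_\ell=e_a}\nu_\ell$. Any $v$ with $r(v)\ge\epsilon$ has a coordinate of at least $\epsilon$, so $u_t\ge\min_aS_a(t)$.

We claim that for $j\le\rho$, every day in phase $j$ or later ends with $S_a\ge B_j$, where $a$ is its type. For $j=1$ this follows from $\nu_\ell\ge1/k$.

Suppose the claim holds for some $j<\rho$, and take a day of type $a$ in phase $j+1$ or later. The preceding $d-1$ days cover all other types and lie in phase $j$ or later. Thus $u_t\ge\min\{S_a(t),B_j\}$ from the start of this day. By Fact 1, fewer than $4k/\epsilon^2$ of its $m\ge5k/\epsilon^2$ periods begin with $S_a<B_j$. Each remaining period adds at least $\epsilon^2e^{B_j}/k$ to $S_a$, so the day ends with $S_a\ge B_{j+1}$.

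The last $d$ days lie in phase $\rho$ or later. Hence $u_T\ge\log k$ and $\epsilon_*\le\epsilon$. Apply Theorem 1.

*Lower bound.* Let $s_j$ be the end of phase $j$, and take $b_1=1$ and $b_{j+1}=B_j$. Choose a type $a_j$ absent from phase $j$, and let $v_j=(\epsilon/\sqrt D)\,e_{a_j}$.

The left side of (3) is zero for $j=1$. For $j\ge2$ only periods up to $s_{j-1}$ contribute, so it is at most $B_1e^{b_{j-1}/2}$. For $j=2$ this equals $\sqrt e\,b_2$. For $j\ge3$ it is at most $e^{b_{j-1}}=b_j$, because $B_1\le b_{j-1}\le e^{b_{j-1}/2}$.

This is a ladder with $\rho+1\le D$ rungs and gap $\epsilon/(d\sqrt D)$. Apply Proposition 2. ∎

The case $d=D=2$ shows that no policy can remove the factor $\log k$ from (1) for general priors, even with two contexts and immediate feedback.

The logarithms are caused by the order. If the contexts cycle every period and $T/d\ge4k$ is an integer, apply Fact 1 to $\min_aS_a$ at the ends of cycles. This gives $\epsilon_*\le2\sqrt{kd/T}$.

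## 6 A context sequence on which DTS is suboptimal

This section proves Theorem 2(b). The experiment offers $J$ short windows in which a promising arm can be confirmed. Each window can accommodate only a small fraction of the arms. DTS spreads its early samples over all arms, and the best arm stands out too little to benefit from any window. A better policy prepares a different group of arms for each window.

Let $J\ge1$ be the largest integer with $J2^J\le\log k$, so that $J$ has order $\log\log(8k)$. Fix an integer $m\ge J$, and for $j\in[J]$ put

$$
b_j=J2^j,\qquad K_j=\lceil ke^{-b_j}\rceil\le2ke^{-b_j}.
$$

**Example 1.** Let $e_0,\dots,e_J$ be the standard basis of $\mathbb R^{J+1}$. Take $x_{\rm pop}=e_0$, $\Theta=[-1,1]^{J+1}$ and $L=1$. The contexts arrive in this order.

1. For $j=1,\dots,J$: *mixed block $j$*, with $2^jkm$ periods of context $(e_0+e_j)/2$.
2. For $j=1,\dots,J$: *calibration block $j$*, with $2^jkm$ periods of context $e_j$, followed by *window $j$*, with $K_jm$ periods of context $e_0$.
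3. A *final block*, with $Jm$ periods of context $e_0$.

Theorem 2(b) follows from the next two lemmas.

**Lemma 2.** *In Example 1, $\mathcal R_{\rm DTS}\ge c\sqrt{J/m}$ and $\mathcal R_{\rm opt}>0$.*

*Proof.* Let $\epsilon=\sqrt{J/m}$. We build a ladder with rungs indexed $0,\dots,J$. Rung $0$ has level $1$ and ends with the last mixed block. Rung $j\ge1$ has level $b_j$ and ends with window $j$, except that rung $J$ ends at $T$. Let

$$
v_j=\epsilon\Big(e_0-\sum_{h>j}e_h\Big).
$$

This vector is orthogonal to the contexts of mixed blocks $h>j$ and of calibration blocks $h\le j$. So the left side of (3) vanishes for $j=0$. For $j\ge1$, the other mixed blocks, the windows and the final block contribute at most

$$
\epsilon^2m\Big(\frac{\sqrt e}4\sum_{h\le j}2^h+2\sum_{h\le j}e^{-b_h/2}+Je^{-b_J/2}\Big)\le J(2^j+2)\le2b_j.
$$

Here we used $k\ge e^{b_J}$ and $b_h/2\ge h$. Apply Proposition 2. ∎

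**Lemma 3.** *In Example 1, there is a policy whose expected regret is at most $90/\sqrt m$ for every $\theta\in\Theta^k$.*

*Proof.* We use the MOSS algorithm of Audibert and Bubeck (2009). On a stationary $K$-armed bandit with 1-sub-Gaussian noise, its expected cumulative regret over $N$ periods is at most $39\sqrt{KN}$ plus the sum of the gaps (Lattimore and Szepesvári, 2020, Theorem 9.1). Call the arm it plays in a uniformly random period its *nominee*. If $N\ge Km$ and all gaps are at most $2$, the nominee's expected gap is at most $41/\sqrt m$.

Split the arms into $J$ nonempty groups of size at most $2k/J$. Play each arm of group $j$ exactly $b_jm/2$ times in mixed block $j$, and equally often in calibration block $j$, ignoring leftover periods. Estimate $r_i$ by twice the first sample mean minus the second. The error $\zeta_i$ is centered Gaussian with variance $\tau^2=10/(b_jm)$.

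Shortlist the $K_j$ arms of the group with the highest estimates, or the whole group if it is smaller. Run MOSS on the shortlist in window $j$. In the final block, run MOSS on the $J$ nominees and deploy its nominee.

Suppose $I^*$ is in group $j$ and misses the shortlist. Let $\zeta_{(K_j)}$ be the $K_j$-th largest error in that group. Some shortlisted arm $i$ has $\zeta_i\le\zeta_{(K_j)}$, and then $r_{I^*}-r_i\le(\zeta_{(K_j)})_++|\zeta_{I^*}|$. Markov's inequality, applied to the number of errors above $z\ge0$, gives

$$
\mathbb P(\zeta_{(K_j)}>z)\le\frac k{K_j}e^{-z^2/(2\tau^2)}\le e^{b_j-z^2/(2\tau^2)}.
$$

Hence $\mathbb E(\zeta_{(K_j)})_+^2\le2\tau^2(b_j+1)\le30/m$. Also $\tau^2\le5/m$. So shortlisting costs at most $8/\sqrt m$ in expectation. Window $j$ and the final block each cost at most $41/\sqrt m$. ∎

## 7 Conclusion

### 7.1 Closing thoughts

For arbitrary priors, the post-experiment bound for DTS can be improved to the critical gap and no further. Changing the algorithm can gain an additional factor of order $\sqrt{\log\log k}$, and no more. It remains open to find a comparably explicit formula for $\mathcal R_{\rm opt}$ that is accurate up to constants in every experiment.

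### 7.2 Extensions

**Top-two sampling.** Qin and Russo suggest top-two DTS for experimenters who prioritize post-experiment regret. If the first sampled arm is played with probability $\gamma\in(0,1]$, the propensities are

$$
p_i=\gamma q_i+(1-\gamma)\,q_i\sum_{i'\ne i}\frac{q_{i'}}{1-q_{i'}},
$$

with $p=q$ when the posterior is a point mass. Theorems 1 and 2(b) hold for this policy too, with $C$ replaced by $C/\gamma$ in Theorem 1. The changes are given at the ends of the appendices. For fixed $\gamma$, the modification therefore never changes the worst-case rate.

**Other noise distributions and unbounded priors.** Appendix A uses only that the noise has conditional mean zero and conditional variance at most one, and that DTS uses the correct posterior. Its estimates are either conditional on $\theta$ or follow from Proposition 1. Restricting them to the event $\theta\in\Theta^k$ shows that, for any prior with a finite mean,

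$$
\mathbb E[\Delta_{\rm post}]\le C\epsilon_*+2\,\mathbb E\big[\max_i|r_i|\ \mathbf 1(\theta\notin\Theta^k)\big].
$$

This covers Gaussian priors concentrated on $\Theta^k$.

## A Proof of the upper bound in Theorem 1

Fix a prior and $\epsilon>\epsilon_*$, so that $u_T\ge\log k$. We show that $\mathbb E[\Delta_{\rm post}]\le C\epsilon$.

Use the levels (4), and let $t_j\in[T]$ be the first time with $u_{t_j}\ge b_j$. Since $b_j\ge2^{j-2}\ge j/2$,

$$
\sum_je^{-yb_j}\le\frac1{e^{y/2}-1}\qquad\text{for }y>0. \tag{5}
$$

### A.1 Linear estimators of population reward

**Lemma 4.** *For each $j$ there are deterministic weights $(w_{j\ell})_{\ell\le t_j}$ with*

$$
\sum_{\ell\le t_j}\frac{w_{j\ell}^2}{\nu_\ell}\le\frac{\epsilon^2}{b_j}
\qquad\text{and}\qquad
\Big|r(v)-\sum_{\ell\le t_j}w_{j\ell}\langle v,x_\ell\rangle\Big|\le\epsilon\quad\text{for all }v\in\Theta.
$$

*Proof.* Put $\|v\|^2=\sum_{\ell\le t_j}\nu_\ell\langle v,x_\ell\rangle^2$. If $v\in\Theta$ has $r(v)>\epsilon$, then $\epsilon v/r(v)$ is feasible in (2), so $r(v)\le\epsilon\|v\|/\sqrt{b_j}$. Thus

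$$
r(v)-\epsilon\|v\|/\sqrt{b_j}\le\epsilon\qquad\text{for all }v\in\Theta.
$$

The left side is the minimum of $r(v)-\sum_\ell w_\ell\langle v,x_\ell\rangle$ over the ellipsoid $\sum_\ell w_\ell^2/\nu_\ell\le\epsilon^2/b_j$. This function is affine in each argument, and both sets are compact and convex. By the minimax theorem, a single $w$ gives the upper bound $\epsilon$ for all $v$. Symmetry of $\Theta$ gives the absolute value. ∎

Define $Y_{\ell,i}=\mathbf 1(I_\ell=i)R_\ell/p_{\ell,i}$. Given $\theta$ and $\mathcal F_{\ell-1}$, it has mean $\langle\theta^{(i)},x_\ell\rangle$ and second moment at most $2/p_{\ell,i}$.

Catoni's function $\psi(z)={\rm sign}(z)\log(1+|z|+z^2/2)$ satisfies $|\psi(z)|\le|z|$ and $e^{\pm\psi(z)}\le1\pm z+z^2/2$. So for any real $\eta$,

$$
\mathbb E\big[e^{\pm\psi(\eta Y_{\ell,i})}\mid\theta,\mathcal F_{\ell-1}\big]\le\exp\big(\pm\eta\langle\theta^{(i)},x_\ell\rangle+\eta^2/p_{\ell,i}\big). \tag{6}
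$$

For each pair $a=(j,y)$, with $j\in[n]$ and $y$ a positive integer, define

$$
\lambda_a=\frac{b_j}{y^2\epsilon},\qquad
V_{a,i}=\lambda_a^2\sum_{\ell\le t_j}\frac{w_{j\ell}^2}{p_{\ell,i}},\qquad
Z_{a,i}=\sum_{\ell\le t_j}\psi(\lambda_aw_{j\ell}Y_{\ell,i})-V_{a,i}-\lambda_a\epsilon.
$$

If $p_{\ell,i}=0$ for some $\ell\le t_j$, set $Z_{a,i}=-\infty$. By Proposition 1 this has probability zero for $i=I^*$. Iterating (6) and applying Lemma 4 gives

$$
\mathbb E\big[e^{Z_{a,i}-\lambda_ar_i}\mid\theta\big]\le1\qquad\text{for every }i, \tag{7}
$$

$$
\mathbb E\big[e^{\lambda_ar_{I^*}-Z_{a,I^*}-2V_{a,I^*}-2\lambda_a\epsilon}\mid\theta\big]\le1. \tag{8}
$$

In (8) we use that $I^*$ is determined by $\theta$.

### A.2 An auxiliary selection rule

Define

$$
F_a=\frac1{\lambda_a}\log\Big(\frac1k\sum_ie^{Z_{a,i}}\Big),\qquad
g_{a,i}=\frac1k\,e^{Z_{a,i}-\lambda_aF_a},\qquad
F=\max_{a=(j,y)}\,(F_a-y^3\epsilon).
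$$

Each $g_a$ is an $\mathcal F_{t_j}$-measurable probability vector. The maximum is attained, because $|\psi(z)|\le|z|$ bounds $F_a$ from above uniformly in $y$.

Consider the rule that takes a maximizing $a$ and draws an arm from $g_a$. DTS makes the Bayes-optimal selection from the same data, so its expected regret is no larger.

Let $M_a=k^{-1}\sum_ie^{Z_{a,i}-\lambda_ar_i}$. Since $M_a=e^{\lambda_aF_a}\sum_ig_{a,i}e^{-\lambda_ar_i}$, Jensen's inequality gives

$$
\sum_ig_{a,i}r_i\ge F_a-\lambda_a^{-1}\log M_a.
$$

Consequently,

$$
\mathbb E[\Delta_{\rm post}]\le\mathbb E(r_{I^*}-F)_++\sum_a\mathbb E\big(\lambda_a^{-1}\log M_a-y^3\epsilon\big)_+. \tag{9}
$$

By (7), $\mathbb E M_a\le1$. Using $z_+\le e^z$ and $\lambda_ay^3\epsilon=yb_j$, the sum in (9) is at most

$$
\sum_{j,y}\frac{y^2\epsilon}{b_j}e^{-yb_j}\le4\epsilon\sum_{y\ge1}y^2e^{-y/2}\le C\epsilon.
$$

### A.3 Bounding the remaining term

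We claim that for every positive integer $y$,

$$
\mathbb P(r_{I^*}-F>13y^3\epsilon)\le y^{-4}+\frac2{e^{y/2}-1}. \tag{10}
$$

Fix $y$, and abbreviate the index $(j,y)$ to $j$. Consider three events.

- **(i)** $Z_{j,I^*}\ge\lambda_jr_{I^*}-2V_{j,I^*}-2\lambda_j\epsilon-yb_j$ for all $j$.
- **(ii)** $q_{t,I^*}\ge e^{-yb_j}g_{j,I^*}$ for all $j$ and all $t\ge t_j$.
- **(iii)** $q_{t,I^*}\ge1/(ky^4)$ for all $t$.

Markov's inequality with (8) controls (i), and Proposition 1 controls (ii) and (iii). By (5), the probability that at least one fails is at most the right side of (10).

Suppose all three hold and $r_{I^*}-F>13y^3\epsilon$. Then $\lambda_j(r_{I^*}-F_j)>12yb_j$ for every $j$. We show by induction on $j$ that

$$
k\,g_{j,I^*}>e^{(y+2)b_j}. \tag{11}
$$

Assume (11) for all smaller indices, and take $\ell\le t_j$. Since $\ell-L<t_j$, we have $u_{\ell-L}<b_j$. There are two cases.

- If $u_{\ell-L}<b_1$, then $\nu_\ell\le e/k$, and (iii) gives $p_{\ell,I^*}\ge\nu_\ell/(ey^4)$.
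- Otherwise $b_h\le u_{\ell-L}<2b_h$ for some $h<j$. Then $\ell-L\ge t_h$, so (ii) and the induction hypothesis give $p_{\ell,I^*}\ge e^{2b_h}/k\ge\nu_\ell$.

In both cases $p_{\ell,I^*}\ge\nu_\ell/(ey^4)$. Lemma 4 then yields $V_{j,I^*}\le\lambda_j^2\,ey^4\epsilon^2/b_j=e\,b_j$. By (i) and $\lambda_j\epsilon\le b_j$,

$$
\log(kg_{j,I^*})=Z_{j,I^*}-\lambda_jF_j>(11y-2e-2)\,b_j\ge(y+2)\,b_j.
$$

This proves (11). At $j=n$ it says $g_{n,I^*}>k^{y+1}$, which is impossible for a probability. Hence (10) holds.

Summing (10) over the intervals between consecutive values of $13y^3\epsilon$ gives

$$
\mathbb E(r_{I^*}-F)_+\le13\epsilon+13\epsilon\sum_{y\ge1}7y^2\Big(y^{-4}+\frac2{e^{y/2}-1}\Big)\le C\epsilon.
$$

Insert this in (9) and let $\epsilon\downarrow\epsilon_*$. ∎

For top-two DTS, $p_{\ell,i}\ge\gamma q_{\ell-L,i}$. The induction then gives $V_{j,I^*}\le e\,b_j/\gamma$, and the proof holds with $13/\gamma$ in place of $13$.

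## B Proof of Proposition 2

Write $z_{j\ell}=\langle v_j,x_\ell\rangle\in[-1,1]$. The levels of any ladder satisfy $b_j\ge2^{j-2}$, so (5) applies. In particular, $\sum_je^{-4b_j}<1/6$.

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

### B.1 Few arms

Suppose $k<10^4$, and let $\alpha=(8k\log k)^{-1/2}$. Give arm 1 the parameter $\pm\alpha v_n$ with equal probabilities, and give all other arms the parameter $0$.

By (3), $\sum_\ell z_{n\ell}^2\le2k\log k$. So under any policy, the Kullback–Leibler divergence between the two laws of the data is at most $2\alpha^2\sum_\ell z_{n\ell}^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The decision whether to deploy arm 1 is therefore wrong with probability at least $1/4$. Expected regret is at least $\alpha\epsilon/4\ge c\epsilon$, which proves both claims. From now on, $k\ge10^4$.

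### B.2 The prior and a change of measure

Let $\alpha\in(0,1]$, to be chosen below. Draw $I^*$ uniformly and set $\theta^{(I^*)}=0$. Each other arm is independently a *decoy*, with parameter $-\alpha v_j$ with probability

$$
\omega_j=\frac{2^{-j}}{1-2^{-n}}\ge\frac1{4b_j}.
$$

Deploying a decoy costs at least $\alpha\epsilon$.

Fix a policy, and let $\mathbb Q$ be the law of the experiment when all $k$ arms are independent decoys. Define

$$
N_{j,t,i}=\sum_{\ell\le t}\mathbf 1(I_\ell=i)\Big(\alpha z_{j\ell}R_\ell+\frac{\alpha^2z_{j\ell}^2}2\Big),\qquad
\Lambda_{t,i}=\Big(\sum_j\omega_je^{-N_{j,t,i}}\Big)^{-1}.
$$

The likelihood factorizes over arms. Hence $\Lambda_{t,i}$ is the density of $\mathbb P(\cdot\mid I^*=i)$ with respect to $\mathbb Q$, on the $\sigma$-field generated by $\mathcal F_t$ and the policy's seed.

Call time $t$ *quiet* if $\Lambda_{t,I^*}\le6e^{b(t)/2}$. All times $t\le0$ are quiet. We have $\Lambda_{t,i}\le4b_je^{N_{j,t,i}}$ for every $j$, and $4b\le6e^{b/4}$ for all $b\ge0$. Therefore

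$$
b(t)=b_j\ \text{ and }\ N_{j,t,I^*}\le b_j/4\quad\Longrightarrow\quad t\text{ is quiet}. \tag{12}
$$

If an arm $A$ is determined by $\mathcal F_t$ and the seed, then

$$
\mathbb P(A=I^*,\ t\text{ quiet})=\frac1k\sum_i\mathbb E_{\mathbb Q}\Big[\Lambda_{t,i}\,\mathbf 1\big(A=i,\ \Lambda_{t,i}\le6e^{b(t)/2}\big)\Big]\le\frac{6e^{b(t)/2}}k. \tag{13}
$$

For $A=I_{\rm post}$ and $t=T$, the right side is at most $6/\sqrt k<1/4$. It thus suffices to show that all times are quiet with probability at least $1/2$. Expected regret is then at least $\alpha\epsilon/4$.

### B.3 Arbitrary policies

Take $\alpha=1/(200\sqrt n)$, and let $\chi_\ell=\mathbf 1(I_\ell=I^*,\ \ell-L\text{ quiet})$. The arm $I_\ell$ is determined by $\mathcal F_{\ell-L}$ and the seed. So (13) and (3) give $\mathbb E\sum_{\ell\le s_j}\chi_\ell z_{j\ell}^2\le12b_j$. By Markov's inequality and a union bound, with probability at least $3/4$,

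$$
\sum_{\ell\le s_j}\chi_\ell z_{j\ell}^2\le48\,n\,b_j\qquad\text{for all }j. \tag{14}
$$

Given $\theta$ and the seed, $\chi_\ell$ is determined before period $\ell$, and $R_\ell=W_\ell$ when $\chi_\ell=1$. Apply Ville's inequality to the Gaussian exponential martingale for each $j$. With probability at least $5/6$,

$$
\frac1{\sqrt n}\sum_{\ell\le t}\chi_\ell z_{j\ell}R_\ell-\frac1{2n}\sum_{\ell\le t}\chi_\ell z_{j\ell}^2\le4b_j\qquad\text{for all }j,t. \tag{15}
$$

Assume (14) and (15), and suppose all times before $t$ are quiet. Then $\chi_\ell=\mathbf 1(I_\ell=I^*)$ for $\ell\le t$. Let $b(t)=b_j$, so that $t\le s_j$. We obtain

$$
N_{j,t,I^*}\le28\alpha\sqrt n\,b_j+24\alpha^2n\,b_j\le b_j/4,
$$

and $t$ is quiet by (12). By induction, all times are quiet with probability at least $7/12$. Hence $\mathcal R_{\rm opt}\ge\epsilon/(800\sqrt n)$.

### B.4 Deconfounded Thompson sampling

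Take $\alpha=10^{-4}$. For DTS we can bound the propensities along each path, which avoids the factor $n$ in (14).

Let $\bar\Lambda_t=k^{-1}\sum_i\Lambda_{t,i}$. This is the density of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal F_t$, and $q_{t,i}=\Lambda_{t,i}/(k\bar\Lambda_t)$. If $\tau$ is the first time with $\bar\Lambda_\tau<1/10$, then

$$
\mathbb P(\tau\le T)=\mathbb E_{\mathbb Q}[\bar\Lambda_\tau\mathbf 1(\tau\le T)]\le1/10.
$$

So with probability at least $9/10$,

$$
q_{t,I^*}\le60\,e^{b(t)/2}/k\qquad\text{at every quiet time }t. \tag{16}
$$

Given $\theta$ and $\mathcal F_{\ell-1}$, the variable $\exp\{\mathbf 1(I_\ell=I^*)(z_{j\ell}R_\ell+z_{j\ell}^2/2)\}$ has mean

$$
1+p_{\ell,I^*}\big(e^{z_{j\ell}^2}-1\big)\le\exp\big(2p_{\ell,I^*}z_{j\ell}^2\big).
$$

By Ville's inequality, with probability at least $5/6$,

$$
\sum_{\ell\le t}\mathbf 1(I_\ell=I^*)\Big(z_{j\ell}R_\ell+\frac{z_{j\ell}^2}2\Big)\le2\sum_{\ell\le t}p_{\ell,I^*}z_{j\ell}^2+4b_j\qquad\text{for all }j,t. \tag{17}
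$$

Assume (16) and (17). Suppose all times before $t$ are quiet, and let $b(t)=b_j$. By (16) and (3), the right side of (17) is at most $244b_j$. Since $\alpha\le1$, the left side is at least $N_{j,t,I^*}/\alpha$. Thus $N_{j,t,I^*}\le b_j/4$, and $t$ is quiet by (12).

All times are therefore quiet with probability at least $1-\frac1{10}-\frac16>\frac12$. Hence $\mathcal R_{\rm DTS}\ge\alpha\epsilon/4$. ∎

For top-two DTS, also exclude the event that some posterior probability exceeds $0.9$ and the first arm to do so is not $I^*$. Conditioning at that first time shows that this event has probability at most $1/10$. While all times are quiet, (16) gives $q_{t,I^*}\le0.6$, so no posterior probability exceeds $0.9$. The top-two propensities are then at most ten times the posterior probabilities. The bound $244b_j$ becomes $2404b_j$, the same $\alpha$ suffices, and all times are still quiet with probability above $1/2$.
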